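\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\init}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\autW}{\mathcal{W}}

\title{An Elementary Proof of the Retraction Theorem\\ for Distributed Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Retraction Theorem of Berwanger, Mathew and Ramanujam concerns
coordination games with imperfect information and $\omega$-regular
branching-time objectives, which need not be observable. It states that a
finite-state winning strategy exists whenever some winning strategy,
annotated with an accepting run, has only finite distributed states, and
finitely many of them up to isomorphism. The original proof uses
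ordinal-valued progress measures, well-quasi-orders and a succession of
retractions. We prove the same statement from Ramsey's theorem for pairs and
K\"onig's lemma alone. The tree of distributed states is cut once, at the
first suitable repetition on each branch, and its leaves are sent back to
ancestors.
\end{abstract}

\section{Introduction}

A controller that wins an $\omega$-regular game of perfect information on a
finite arena can win it with finite memory
(\cite{BuchiLandweber69,Rabin72}). For a team of controllers with different
views of the play, synthesis is undecidable
(\cite{PetersonReif79,PnueliRosner90}). Positive results come from limiting
the uncertainty that the players have about each other, either through the
architecture (\cite{KupfermanVardi01,FinkbeinerSchewe05}) or through a
finiteness condition on their states of knowledge (\cite{BKP11}).

Berwanger, Mathew and Ramanujam \cite{BMR16} gave a condition of the second
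kind that allows objectives hidden from the players. They annotate a winning
strategy with an accepting run and group its nodes into \emph{distributed
states}, the connected components of the players' uncertainty. If these are
finite and fall into finitely many isomorphism classes, their Retraction
Theorem provides a finite-state winning strategy.

The difficulty is to identify isomorphic distributed states without closing a
losing cycle. In \cite{BMR16}, a transfinite construction assigns a tuple of
ordinals to every node. Retractions that do not increase this progress
measure are shown to preserve winning, Dickson's lemma for well-orders gives
a retraction that makes one isomorphism class finite, and such retractions
are composed class by class. Kozen \cite{Kozen88} combined ordinals and
well-quasi-orders in a similar way to obtain finite models for the
$\mu$-calculus. We know of no other published proof of the Retraction
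Theorem. An encoding into tree automata would shift the work to
determinisation and Rabin's basis theorem.

Here we show that the nodes need not be ranked at all. We summarise each
segment of the tree of distributed states by the paths that cross it. By
Ramsey's theorem, every branch has points $w<x<y$ such that the three
segments between them have the same summary, and this summary contains no
losing loop. We stop at $y$ and return to $x$. A short induction shows that
the resulting loops can be interleaved in any way without harm.

Several ingredients are classical. Summaries and their use with Ramsey's
theorem go back to B\"uchi \cite{Buchi62}; ours resemble size-change graphs
\cite{LJB01}. The idea of cutting a branch at a loop certified by an earlier
segment, and then considering the certificate nearest the root, follows the
emptiness proof of Hossley and Rackoff \cite{HossleyRackoff72}, where a
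segment is summarised by its set of states. The conjugation that ends the
proof of Lemma~\ref{lem:cycles} is standard for $\omega$-semigroups
\cite{PerrinPin04}. The closest result on trees labelled by a finite
semigroup is due to Blumensath (\cite[Theorem~4.4]{Blumensath13}, see also
\cite[Theorem~3.6]{Blumensath26}). He also folds such trees with back edges,
but places them using Colcombet's Ramseyan splits \cite{Colcombet07}, which
rest on Green's relations. What we add is the observation, in
Lemma~\ref{lem:walks}, that plain Ramsey triples suffice, even when they are
chosen independently on different branches.

\section{The Model}

We use the model of \cite{BMR16}. Each player~$i$ of a finite team $N$ has a
finite set $A^i$ of \emph{actions}, and Nature has a finite set $D$ of
\emph{directions}; these sets are nonempty. Put $A=\prod_{i\in N}A^i$ and
$\Gamma=A\times D$. A \emph{history} is a word in $\Gamma^*$. A
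\emph{distributed game} $\calG$ gives each player a finite deterministic
Mealy machine $M^i$, with transition function $\delta^i$, that outputs one
observation for each move in~$\Gamma$. We write $\tau\sim^i\tau'$ if $M^i$
produces the same sequence of observations on $\tau$ and $\tau'$. Such
histories have equal length, and remain related when their last moves are
removed.

A \emph{decision structure} $S=(V,E,f,v_\init)$ consists of a possibly
infinite set $V$ of nodes, an initial node $v_\init$, an action choice
$f:V\to A$, and transitions $E$ that give each node $v$ exactly one successor
$vd$ in each direction $d$. If $v_0=v_\init$ and $v_{j+1}=v_jd_j$, the history
\[
  (f(v_0),d_0)\cdots(f(v_{\ell-1}),d_{\ell-1})
\]
\emph{follows} $S$ and \emph{reaches} $v_\ell$. We write $v\approx^i v'$ if
$v$ and $v'$ are reached by histories $\tau\sim^i\tau'$. The structure is a
\emph{strategy} if $v\approx^i v'$ implies $f^i(v)=f^i(v')$, for every
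player~$i$. It is \emph{finite} if $V$ is.

The winning condition is given by a nondeterministic parity tree automaton
$\autW=(Q,\Delta,q_\init,\Omega)$, where $Q$ is finite,
$\Delta\subseteq Q\times A\times Q^D$ and $\Omega:Q\to\mathbb{N}$. It reads
the tree of histories that follow $S$, each labelled with the action profile
chosen after it. A run is accepting if, on every branch, the least priority
that occurs infinitely often is even. A strategy is \emph{winning} if it
admits an accepting run.

\section{Annotations and Summaries}

A \emph{witness} $(S,\rho)$ is a strategy whose nodes carry states
$\rho^i(v)$ of the machines $M^i$ and a state $\rho_\autW(v)$ of $\autW$, so
that they describe the runs of the $M^i$ and an accepting run of $\autW$. We
write $\Omega(v)$ for $\Omega(\rho_\autW(v))$. Unreachable nodes are not
$\approx^i$-related to any node, and we always discard them. Spelled out, an
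annotated decision structure is then a witness if, and only if, the following
conditions hold.
\begin{enumerate}
\item[(W1)] $\rho(v_\init)$ is the tuple of initial states and, for all $v$,
  $d$ and $i$,
  \[
    \rho^i(vd)=\delta^i\bigl(\rho^i(v),(f(v),d)\bigr),\qquad
    \bigl(\rho_\autW(v),f(v),(\rho_\autW(vd))_{d\in D}\bigr)\in\Delta .
  \]
\item[(W2)] If $v\approx^i v'$, then $f^i(v)=f^i(v')$.
\item[(W3)] On every infinite path, the least priority that occurs infinitely
  often is even.
\end{enumerate}

A distributed state, or \emph{d-state}, is a connected component of
$\bigcup_{i\in N}\approx^i$, equipped with the restrictions of $E$, $\rho$
and the relations $\approx^i$. Isomorphism of d-states is written~$\cong$,
and the \emph{$\cong$-index} is the number of isomorphism classes.

Until the end of Section~\ref{sec:folding}, fix a witness $(S,\rho)$ with
finite d-states and finite $\cong$-index. We require isomorphisms to preserve
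$f$ as well. This splits each class into finitely many, so the index stays
finite. Choose a representative of each class, and an isomorphism from every
d-state to its representative. Together, these maps give each node $v$ a
\emph{label} $\lambda(v)$ from a finite set~$L$. Nodes of one d-state have
distinct labels, and between isomorphic d-states the label-preserving
bijection is an isomorphism.

\subsection{Summaries}

A \emph{summary} is a subset of $L\times(\Omega(Q)\cup\{\infty\})\times L$. A
triple $(p,k,q)$ stands for a path from label $p$ to label $q$ with least
priority~$k$. Summaries form a finite monoid under the product
\[
  gh=\{(p,\min(k,l),r) \mid (p,k,q)\in g \text{ and } (q,l,r)\in h
       \text{ for some } q\},
\]
with identity $1=\{(p,\infty,p)\mid p\in L\}$. A summary is \emph{odd} if it
contains a triple $(p,k,p)$ with $k$ an odd integer. Taking $r=p$ in the
definition of the product shows that
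\begin{equation}\label{eq:rotate}
  gh \text{ is odd}\quad\Longleftrightarrow\quad hg \text{ is odd}.
\end{equation}

Let $T$ be the tree of sequences $\kappa_0\dots\kappa_\ell$ of d-states such
that $v_\init\in\kappa_0$ and each $\kappa_{j+1}$ contains a successor of a
node of~$\kappa_j$. It is finitely branching, because $D$ and the d-states
are finite. We call its elements \emph{vertices}, and write $\le$ for the
prefix order, $|z|$ for the length of $z$, and $\kappa(z)$ for its last
d-state. The edge from $z$ to a child $z'$ carries the summary
\[
  \{(\lambda(v),\Omega(v),\lambda(vd)) \mid
     v\in\kappa(z),\ d\in D,\ vd\in\kappa(z')\}.
\]
For $x\le y$, let $[x,y]$ be the product of the summaries along the path from
$x$ to $y$; in particular, $[x,x]=1$. Since labels within a d-state are
distinct, matching triples of consecutive edges come from consecutive
transitions. So for $x<y$, each $(p,k,q)\in[x,y]$ gives a nonempty path in
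$S$ from the node of $\kappa(x)$ labelled $p$ to the node of $\kappa(y)$
labelled $q$. Its least priority, not counting the last node, is~$k$.

\section{Folding Strategies}\label{sec:folding}

Call a vertex $y$ of $T$ a \emph{repeat} if there are vertices $w<x<y$ and a
summary $e$ that is not odd, such that
\[
  \kappa(x)\cong\kappa(y)\qquad\text{and}\qquad [w,x]=[x,y]=[w,y]=e .
\]
Note that $ee=e$. To find repeats, we use Ramsey's theorem: if the pairs from
an infinite set are coloured with finitely many colours, then all pairs from
some infinite subset have the same colour.

\begin{lemma}\label{lem:repeat}
Every infinite branch of $T$ contains a repeat.
\end{lemma}

\begin{proof}
Infinitely many vertices of the branch end in isomorphic d-states. Among
them, Ramsey's theorem gives $x_0<x_1<\cdots$ such that all $[x_j,x_l]$ with
$j<l$ equal one summary~$e$. Suppose that $(p,k,p)\in e$ with $k$ odd. The
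paths that this triple gives from $\kappa(x_j)$ to $\kappa(x_{j+1})$, for
$j=0,1,\dots$, join into an infinite path in $S$ whose least recurring
priority is~$k$. This contradicts (W3). Hence $x_2$ is a repeat.
\end{proof}

Cut every branch of $T$ at its first repeat. The remaining tree is finitely
branching and has no infinite branch, so it is finite by K\"onig's lemma. Its
leaves are repeats. Its other vertices, which we call \emph{inner}, include
the root and keep all their children. For each leaf $y$, choose
$w_y,x_y,e_y$ as in the definition of a repeat, and add a \emph{back edge}
$y\to x_y$ with summary~$1$. Call the resulting finite graph~$F$. The summary
of a walk in $F$ is the product of the summaries of its edges.

We want to show that no closed walk is odd. It is not enough that the
individual loops are not: the idempotents $\{(p,2,p),(p,1,q)\}$ and
$\{(q,2,q),(q,1,p)\}$, for $p\neq q$, are not odd, yet their product is. The
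vertices $w_y$ exclude such interference. Say that $g$ \emph{ends with} $h$
if $g=ch$ for some summary~$c$.

\begin{lemma}\label{lem:walks}
Let $g$ be the summary of a walk from $u$ to $z$ in $F$.
\begin{enumerate}[(i)]
\item If $|u|\le|w_y|$ for every back edge $y\to x_y$ of the walk, then
  $u\le z$ and $g=[u,z]$.
\item If $u\le z$, then $g$ ends with $[u,z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a leaf $y$ and a vertex $u\le x_y$, the equations of a repeat give
\begin{align}
  [u,y]&=[u,w_y]\,e_y=[u,x_y]
     &&\text{if } u\le w_y, \label{eq:above}\\
  [u,y]&=[u,x_y]\,e_y=[u,x_y]\,[w_y,u]\,[u,x_y]
     &&\text{if } w_y<u. \label{eq:below}
\end{align}
We prove each claim by induction on the length of the walk. Both hold for the
empty walk.

(i) A final tree edge multiplies both sides of the equation by its summary.
For a final back edge $y\to x_y=z$, the induction hypothesis gives $u\le y$
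and $g=[u,y]$. As $|u|\le|w_y|$, we have $u\le w_y<z$, and \eqref{eq:above}
applies.

(ii) If $u=z$, then $[u,z]=1$ and there is nothing to prove. Otherwise, the
last edge starts at the parent of $z$ or at a leaf below~$z$. In both cases
it starts at a vertex $z'\ge u$, so the summary of the walk up to that point
ends with $[u,z']$. For a tree edge, multiply by $[z',z]$. For a back edge,
$[u,z']$ ends with $[u,z]$ by \eqref{eq:above} or~\eqref{eq:below}.
\end{proof}

\begin{lemma}\label{lem:cycles}
No nonempty closed walk in $F$ has an odd summary.
\end{lemma}

\begin{proof}
Among the back edges of the walk, choose $y\to x_y$ with $|w_y|$ least, and
put $e=e_y$. By \eqref{eq:rotate}, we may rotate the walk so that this edge
comes last. Omitting it leaves a walk from $x_y$ to $y$ with the same
summary~$g$. By Lemma~\ref{lem:walks}(ii), $g$ ends with the idempotent
$[x_y,y]=e$, so $ge=g$. Now prepend the tree path from $w_y$ to $x_y$.
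Lemma~\ref{lem:walks}(i) gives $eg=[w_y,y]=e$. Since $eg=e$ is not odd,
neither is $ge=g$, by~\eqref{eq:rotate}.
\end{proof}

It remains to use $F$ as the memory of a strategy.

\begin{theorem}[Retraction Theorem, {\cite[Theorem~9]{BMR16}}]\label{thm:main}
Suppose that a distributed game $\calG$, with a winning condition given by
any parity tree automaton, has a witness whose d-states are all finite and
whose $\cong$-index is finite. Then $\calG$ has a finite winning strategy.
\end{theorem}

\begin{proof}
The nodes of the new structure $\hat S$ are the finitely many pairs $(z,v)$
with $z$ an inner vertex of $F$ and $v\in\kappa(z)$. The initial node pairs
the root with $v_\init$, and $(z,v)$ inherits $f(v)$ and $\rho(v)$. To define
its $d$-successor, let $z'$ be the child of $z$ with $vd\in\kappa(z')$. If
$z'$ is inner, the successor is $(z',vd)$. If $z'$ is a leaf, the successor
pairs $x_{z'}$ with the node of $\kappa(x_{z'})$ labelled $\lambda(vd)$. We
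check that $\hat S$ is a witness.

\medskip\noindent(W1)\quad
The $d$-successor of $(z,v)$ carries the annotation $\rho(vd)$ in both cases,
so this condition is inherited from~$S$.

\medskip\noindent(W2)\quad
It suffices to show that histories $\tau\sim^i\tau'$ that follow $\hat S$
reach nodes $(z,v)$ and $(z,v')$ with the same $z$ and with $v\approx^i v'$
in~$S$. This holds for the empty histories. Assume it for $\tau,\tau'$, and
let $\tau\alpha\sim^i\tau'\alpha'$ with $\alpha=(f(v),d)$ and
$\alpha'=(f(v'),d')$. Choose histories $\sigma\sim^i\sigma'$ that reach $v$
and $v'$ in~$S$. By (W1), the machine $M^i$ is in state $\rho^i(v)$ after
both $\sigma$ and $\tau$, and in state $\rho^i(v')$ after both $\sigma'$
and~$\tau'$. Hence $\sigma\alpha\sim^i\sigma'\alpha'$, which gives
$vd\approx^i v'd'$. These two nodes lie in one d-state, so both transitions
of $\hat S$ use the same child of~$z$. If that child is a leaf, both nodes are
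then moved by the same isomorphism, which preserves~$\approx^i$.

\medskip\noindent(W3)\quad
Since $\hat S$ is finite, a path that violates (W3) contains a nonempty
closed path whose least priority $k$ is odd. The transition from $(z,v)$ in
direction $d$ projects to a tree edge of $F$, possibly followed by a back
edge. The summary of this step contains $(\lambda(v),\Omega(v),\lambda(vd))$,
and $\lambda(vd)$ is the label of the second component of the target. The
closed path therefore projects to a nonempty closed walk in $F$ whose summary
contains a triple $(p,k,p)$. This contradicts Lemma~\ref{lem:cycles}.
\end{proof}

\section{Applications}

The proof uses the finite index on one branch at a time. It therefore works
without a uniform bound on the size of d-states.

\begin{corollary}\label{cor:branch}
Suppose that $\calG$ has a witness whose d-states are all finite, and that
their size does not tend to infinity along any infinite branch of its
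tree~$T$. Then $\calG$ has a finite winning strategy.
\end{corollary}

\begin{proof}
Define labels and summaries as before, with $L$ now possibly infinite. There
are finitely many isomorphism classes of each size, so on every infinite
branch some class occurs infinitely often. The summaries between its
occurrences use only the finitely many labels of that class. Thus the proof
of Lemma~\ref{lem:repeat} applies. The rest of Section~\ref{sec:folding} does
not use the finiteness of~$L$.
\end{proof}

\section{Discussion}

The proof in \cite{BMR16} passes through the existence of ordinal progress
measures (Theorem~5 there), the preservation and composition properties of
retractions (Lemmas~3, 6 and~7), and the compaction of one isomorphism class
at a time (Lemma~8). We have replaced these by a single cut, whose
correctness comes down to the identities \eqref{eq:above}
and~\eqref{eq:below}. The only results taken from elsewhere are Ramsey's
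theorem and K\"onig's lemma. The verification of (W2) is needed whenever
d-states are identified, and is left implicit in the original compaction
lemma.

Our finite strategy is folded from an unravelling of the given witness. It
need not be a retract of the witness itself, which the statement of the
theorem does not require. Like that statement, ours gives no bound on the
size of the strategy. Finally, \cite{BMR16} also uses progress measures to
establish the hypothesis of the theorem for one-player games. That is a
separate step, which we have not treated.

\end{document}
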